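\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oo}{\Omega_o}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wto}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Finiteness and Number of Optimal Sinks for a Planar Elliptic Control Problem with Exponential Nonlinearity and Observation Away from the Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

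\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of $-\Delta y+e^y-1=f_0+u$ in a smooth bounded planar domain. The control $u$ is a signed Radon measure on a compact set $\omega$, its cost is $\nu$ times its total variation, and the state is tracked in $L^2$ on an open set at positive distance from $\omega$. We prove that the negative part of every local minimizer is a finite sum of Dirac measures. This needs neither regularity of $\omega$ nor nondegeneracy of the adjoint state, and it fails both for the positive part and for the linear equation. If $\omega$ is a smooth Jordan region, the number of these sinks is $O(\log(1/\nu))$ as $\nu\to0$, provided that the controls stay bounded and their positive parts stay locally uniformly below the critical mass $4\pi$. For global minimizers on such a region, the order is exactly $\log(1/\nu)$ whenever the target is generated by an integrable density on $\partial\omega$ with nonzero negative part. In a rotationally symmetric case, we compute two terms of the optimal value and show that the sinks asymptotically have the pair correlation of a regular polygon. The finiteness theorem also holds in every dimension $d\ge2$ for nonnegative controls and a class of concave absorptions that includes Michaelis--Menten kinetics.
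\end{abstract}

\noindent\textbf{AMS classification:} 49K20, 49J20, 49N60, 35J61, 35R06

\section{Introduction}

The subject of this paper is the sparse optimal control problem
\begin{equation}\label{eq:P}\tag{P}
\min_{u\in\D}\ J(u):=\frac12\norm{y_u-y_d}_{L^2(\Oo)}^2+\nu\norm{u},
\end{equation}
in which $\nu>0$, $\norm{u}$ is the total variation of $u$, and $y_u$ solves
\begin{equation}\label{eq:state}
-\Delta y+(e^y-1)=f_0+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.
\end{equation}
Here $\Omega\subset\R^2$ is a bounded domain with smooth boundary $\Gamma$. The control set $\omega\subset\Omega$ is compact, and the observation set $\Oo\subset\Omega$ is open and has positive distance from $\omega$. The set $\D$ consists of all signed Radon measures on $\omega$ for which \eqref{eq:state} is solvable. We refer to the negative part $u^-$ as the \emph{sinks} of $u$.

\medskip
Control of \eqref{eq:state} by Dirac measures at prescribed points was studied by Nhu \cite{Nhu} for finitely many points, and by Nhu, Son, Sang and Duy \cite{NSSD} for countably many. The latter work, which is our starting point, proves a second-order necessary condition for a box-constrained problem with a quadratic cost. Nonlinearities of polynomial growth are treated by Ot\'arola \cite{Otarola}. In these papers the discrete form of the control is part of the model. We ask when this form is optimal among all measures, and how many points are then used.

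Controls in spaces of measures are treated in \cite{CCK,PV} for linear equations and in \cite{CK,PW} for semilinear ones. The total variation cost does not by itself produce Dirac measures. If control and observation take place in all of $\Omega$, $f_0=0$, and $y_d$ is bounded, then optimal states are bounded, so optimal controls have no atoms \cite[Thm.~3]{PW}. For finitely many linear observations, representer theorems provide some minimizer with finite support \cite{Boyer,BC}. For infinite-dimensional observations, finite support is usually obtained from an assumption that the adjoint state has finitely many extremal points. Assumptions of this kind underlie much of the stability theory and the numerical analysis of such problems; see \cite{DP,PWa} and the discussion by Wachsmuth and Walter \cite{WW}.

\medskip
We show that in \eqref{eq:P} the nonlinearity itself forces the sinks to be discrete.
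\begin{enumerate}[label=(\roman*)]
\item For every compact $\omega$ and every target, the negative part of every local minimizer is a finite sum of Dirac measures (Theorem~\ref{thm:finite}). The same holds in all dimensions $d\ge2$ for nonnegative controls, bounded data with $f_0\ge0$, and a class of concave absorptions (Theorem~\ref{thm:concave}).
\item Let $\omega$ be a smooth Jordan region. A local minimizer has at most $C\log(e+1/\nu)$ sinks if its positive part is locally below the mass $4\pi$. The constant depends on that margin and on bounds for the control and the target, but not on $\nu$ (Theorem~\ref{thm:upper}).
\item Let, in addition, the target be generated by an integrable density on $\partial\omega$ with nonzero negative part. For small $\nu$, every global minimizer then has between $c\log(1/\nu)$ and $C\log(1/\nu)$ sinks (Theorem~\ref{thm:order}).
\item For concentric discs, $f_0=0$, and a uniform negative density, we find two terms of the optimal value. We also prove that the sinks of global minimizers become equally spaced, in the sense of pair correlation, with an explicit spacing (Theorem~\ref{thm:crystal}).
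\end{enumerate}
To our knowledge, neither finiteness nor a count of the atoms was previously known for semilinear control problems of this type.

\medskip
The mechanism is visible in the second variation, which has the same form as in \cite{NSSD}. It contains the term $-\int\varphi e^{\bar y}z^2$, where $\varphi$ is the adjoint state and $z$ the linearized state. Since $\varphi=\nu$ on the sinks, this term is negative near them. If there are too many sinks, mass can be moved among them so that $z$ is large nearby and almost invisible elsewhere.

The principle that a concave second variation forces finite support is due, in shape optimization under a convexity constraint, to Lachand-Robert and Peletier \cite{LRP} and to Lamboley and Novruzi \cite{LN}. Mazari, Nadin and Privat \cite{MNP} use a related argument to obtain bang-bang controls. For the logarithmic bound, the main difficulty is that $\varphi$ is only known to be positive within distance $c/\log(1/\nu)$ of the sinks. Farther away it may change sign and grow exponentially. We combine a trace argument of Li \cite{Li} with the similarity principle \cite{Vekua}, which we apply to nonnegative potentials as in \cite{KSW}. Result (iv) uses a majorant of Beurling--Selberg type, obtained by subordination in the spirit of \cite{CV}.

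\medskip
Section~\ref{sec:not} fixes notation and assumptions, and Section~\ref{sec:aux} collects estimates for the state equation and its linearization. Finiteness is proved in Section~\ref{sec:finite}, the sinks are counted in Section~\ref{sec:count}, and the symmetric case is treated in Section~\ref{sec:crystal}. The majorant is constructed in the appendix.

\section{Notation and main assumptions}\label{sec:not}

\paragraph{Notation.}
We identify $\R^2$ with $\mathbb C$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. The space of signed Radon measures on a compact set $K$ is $\M(K)$, and $u=u^+-u^-$ is the Jordan decomposition. The Green operator of $-\Delta$ in $\Omega$ is $G$. We set
\[
U^\sigma(x):=\frac1{2\pi}\int\log\frac1{|x-\xi|}\,d\sigma(\xi),\qquad
P_t(\theta):=\frac{\sinh t}{\cosh t-\cos\theta}=1+2\sum_{k\ge1}e^{-kt}\cos k\theta,
\]
\[
n(u):=\#\supp u^-,\qquad \Lambda:=\log(e+1/\nu).
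\]
Note that $\Lambda\ge1$ and $\nu e^\Lambda\ge1$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Local minimizers are understood with respect to the total variation norm.

\paragraph{Assumptions.}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Omega\subset\R^2$ is a bounded domain with $C^\infty$ boundary $\Gamma$. The set $\omega\subset\Omega$ is compact, and $\Oo\subset\Omega$ is nonempty and open with $\overline{\Oo}\cap\omega=\emptyset$. Moreover, $f_0\in L^p(\Omega)$ for some $p>1$, and $y_d\in L^2(\Oo)$.
\item\label{A2} $\omega$ is the closure of a Jordan domain with $C^\infty$ boundary $\gamma$.
\item\label{A3} $y_d=y_\rho|_{\Oo}$, where $\rho\in\M(\gamma)$ is absolutely continuous with respect to arc length and $\rho^-\ne0$.
\item\label{A4} $\Omega=B_{R_0}(0)$, $\omega=\overline{B_1(0)}$, and $\Oo=\{R<|x|<R_0\}$ with $1<R<R_0$. Moreover, $f_0=0$, and \ref{A3} holds with $\rho=-\frac m{2\pi}\,d\theta$ for some $m>0$.
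\end{enumerate}
Assumption \ref{A1} is always in force, with the dimension changed only where we say so. The others are imposed when stated.

\section{Estimates for the state equation and its linearization}\label{sec:aux}

A solution of \eqref{eq:state} is a function $y\in W^{1,1}_0(\Omega)$ with $e^y\in L^1(\Omega)$ that satisfies the equation in distributions. By \cite{Vazquez,BMP}, it exists exactly when $u$ belongs to
\[
\D=\{u\in\M(\omega): u(\{x\})\le4\pi\text{ for all }x\},
\]
and it is unique. The map $S(u):=y_u$ is order preserving, $\norm{e^{S(u)}-e^{S(v)}}_{L^1}\le\norm{u-v}$, and $S(0)\in C(\overline\Omega)$. The function $w=S(u\vee v)-S(v)$ is nonnegative, so $-\Delta w\le(u-v)^+$. Hence
\begin{equation}\label{eq:comp}
S(u)-S(v)\le G(u-v)^+,\qquad |S(u)-S(v)|\le G|u-v|.
\end{equation}
We also use the standard $L^1$ estimate \cite[App.~B]{BMP}, valid in any smooth bounded domain. If $V\ge0$, $v\in W^{1,1}_0$, $Vv\in L^1$, and $-\Delta v+Vv=\sigma$, then
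\begin{equation}\label{eq:L1}
\norm{Vv}_{L^1}+\norm{v}_{W^{1,1}}\le C\norm\sigma.
\end{equation}
The Brezis--Merle inequality \cite{BM} states that $\int_\Omega e^{G\sigma}\le C(b)$ if $\sigma\ge0$ and $\norm\sigma\le b<4\pi$. Applying it to the part of $u^+$ in a disc and using \eqref{eq:comp}, we get, for $s\ge1$ with $s\beta<4\pi$,
\begin{equation}\label{eq:BM}
\norm u\le M,\quad u^+(B_{2r}(x))\le\beta
\quad\Longrightarrow\quad
\norm{e^{S(u)}}_{L^s(\Omega\cap B_r(x))}\le C(M,r,s,\beta).
\end{equation}

\begin{lemma}[{cf.\ \cite[Prop.~2.2]{PW}}]\label{lem:compact}
Every bounded sequence $(u_k)$ in $\D$ has a subsequence along which $u_k^\pm\wto u_\pm$ and $S(u_k)\to S(u)$ in $L^2(\Omega)$, for some $u\in\D$ with $-u_-\le u\le u_+$. In particular, \eqref{eq:P} has a global minimizer.
\end{lemma}
\begin{proof}
By \cite[Thm.~1.1]{MP}, a subsequence of the states converges in $L^1$ to the solution for some measure $u$ on $\Omega$, called the reduced limit. By \eqref{eq:comp}, the convergence also holds in $L^2$. Fatou's lemma gives $u\le u_+-u_-\le u_+$. The states $S(-u_k^-)$ are bounded above, so the reduced limit of $(-u_k^-)$ is $-u_-$. Reduced limits preserve order \cite[Thm.~7.1]{MP}, and thus $u\ge-u_-$. Therefore $u\in\D$ and $\norm u\le\liminf\norm{u_k}$, and the direct method applies.
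\end{proof}

The next lemma is a form of the similarity principle.

\begin{lemma}\label{lem:sim}
Let $0\le V\in L^s(\Omega)$ with $s>1$, and let $\psi$ solve $\Delta\psi=V\psi$ in $\Omega$ with $\psi=1$ on $\Gamma$. Then $c\le\psi\le1$, and $|\nabla\psi|\le C$ if $s>2$. Let $w$ be a real, locally bounded solution of $\Delta w=Vw$ in an open set $O\subset\Omega$. Then $F_w:=\psi\,\partial(w/\psi)$ is continuous, and
\begin{enumerate}[label=(\roman*)]
\item $|F_w|\asymp|f|$ in $O$ for some holomorphic function $f$;
\item $|F_w(x)|^2\le Cr^{-4}\int_{B_r(x)}w^2$ whenever $B_r(x)\subset O$.
\end{enumerate}
The constants depend only on $\Omega$, $s$, and a bound for $\norm V_{L^s}$.
\end{lemma}
\begin{proof}
The function $e^{-GV}$ is a subsolution, so $e^{-GV}\le\psi\le1$. The $W^{2,s}$ estimate bounds $\nabla\psi$ in $L^{s'}$ for some $s'>2$, and in $L^\infty$ if $s>2$. From $\operatorname{div}(\psi^2\nabla(w/\psi))=0$ we obtain
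\[
\bar\partial F_w=-\frac{\partial\psi}\psi\,\overline{F_w}=\alpha F_w
\]
for some $\alpha$ with $|\alpha|\le|\partial\psi|/\psi$. The Cauchy transform $\chi$ of $\alpha1_O$ is continuous and bounded by $C$, and $f=e^{-\chi}F_w$ is holomorphic. This proves (i). The mean value inequality for $f$ gives $|F_w(x)|^2\le Cr^{-2}\int_{B_{r/2}(x)}|F_w|^2$. Now (ii) follows from Caccioppoli's inequality for $w/\psi$.
\end{proof}

We combine (i) with Hardy's convexity theorem: if $v$ is subharmonic in an annulus centered at $0$, then
\begin{equation}\label{eq:hardy}
r\longmapsto\log\int_0^{2\pi}\exp v(e^{r+i\theta})\,d\theta\quad\text{is convex.}
\end{equation}

\section{Optimality conditions and finiteness of the set of sinks}\label{sec:finite}

\subsection{First- and second-order conditions}

For $\bar u\in\D$ we write
\[
\bar y:=S(\bar u),\qquad V:=e^{\bar y},\qquad Z:=\{x:\bar u(\{x\})=4\pi\}.
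\]
The set $Z$ is finite. By \eqref{eq:BM}, near each point outside $Z$ we have $V\in L^s$ for some $s>1$.

\begin{lemma}\label{lem:identity}
For $q\in L^2(\Omega)$, the equation $-\Delta\varphi+V\varphi=q$ has a unique solution $\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$. It is continuous outside $Z$, and $\norm\varphi_{L^\infty}\le C(\Omega)\norm q_{L^2}$. If $u\in\D$, $|u-\bar u|(Z)=0$, and $w=S(u)-\bar y$, then
\begin{equation}\label{eq:identity}
\int_\Omega qw=\int\varphi\,d(u-\bar u)-\int_\Omega\varphi V(e^w-1-w).
\end{equation}
\end{lemma}
\begin{proof}
Uniqueness follows from \eqref{eq:L1}, and by linearity we may take $q\ge0$. The variational solution in $H^1_0(\Omega)\cap L^2(V\,dx)$ is nonnegative and satisfies $\varphi=Gq-G(V\varphi)$. Thus $\varphi$ and $G(V\varphi)$ lie between $0$ and $Gq$, and both are continuous outside $Z$. Since $w=G[u-\bar u-V(e^w-1)]$, Fubini's theorem gives
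\[
\int_\Omega(q-V\varphi)w=\int\varphi\,d(u-\bar u)-\int_\Omega\varphi V(e^w-1).\qedhere
\]
\end{proof}

From now on, $\varphi$ denotes the adjoint state, which corresponds to $q=(\bar y-y_d)1_{\Oo}$. By \eqref{eq:identity},
\begin{equation}\label{eq:expansion}
J(u)-J(\bar u)=\int\varphi\,d(u-\bar u)+\nu(\norm u-\norm{\bar u})+\frac12\int_{\Oo}w^2-\int_\Omega\varphi V(e^w-1-w).
\end{equation}
Let $\mathcal H$ be the linear space of measures $h=\phi\bar u^-$ with $\phi$ bounded and Borel and $\supp h\cap Z=\emptyset$.

\begin{proposition}\label{prop:NOC}
Let $\bar u$ be a local minimizer of \eqref{eq:P}. Then
\begin{equation}\label{eq:first}
|\varphi|\le\nu\ \text{ on }\omega\setminus Z,\qquad \varphi=\mp\nu\ \text{ on }\supp\bar u^\pm\setminus Z.
\end{equation}
For $h\in\mathcal H$, the equation $-\Delta z+Vz=h$ has a unique solution $z_h\in W^{1,1}_0(\Omega)$ with $Vz_h\in L^1(\Omega)$. It satisfies $|z_h|\le G|h|$, $Vz_h^2\in L^1(\Omega)$, and
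\begin{equation}\label{eq:second}
\int_\Omega\varphi Vz_h^2\le\int_{\Oo}z_h^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $h\in\M(\omega)$ with $\supp h\cap Z=\emptyset$. For small $|t|$ we have $\bar u+th\in\D$, and $w_t:=S(\bar u+th)-\bar y$ satisfies $|w_t|\le|t|\,G|h|$.

For small $\epsilon>0$, the function $Ve^{\epsilon G|h|}$ is integrable. Near $\supp h$ this follows from the inequalities of H\"older and Brezis--Merle, and elsewhere $G|h|$ is bounded. Hence $R_t:=V(e^{w_t}-1-w_t)$ satisfies
\begin{equation}\label{eq:dom}
0\le R_t/t^2\le CVe^{\epsilon G|h|}\in L^1(\Omega).
\end{equation}
The last two terms in \eqref{eq:expansion} are therefore $O(t^2)$. The choice $h=\delta_x$ gives $|\varphi(x)|\le\nu$. For $h=\phi\bar u^\pm$ with $\phi$ bounded, we have $\norm{\bar u+th}-\norm{\bar u}=\pm t\,h(\omega)$, so $\int(\varphi\pm\nu)\,dh=0$. Together with the continuity of $\varphi$, this proves \eqref{eq:first}.

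Now let $h\in\mathcal H$. The quotient $v_t=w_t/t$ solves $-\Delta v_t+Vv_t=h-R_t/t$. By \eqref{eq:L1} and \eqref{eq:dom}, it converges as $t\to0$ to the unique solution $z_h$, and $|z_h|\le G|h|$. The first two terms in \eqref{eq:expansion} cancel, so $\int_\Omega\varphi R_t\le\frac12\int_{\Oo}w_t^2$. We divide by $t^2$ and use dominated convergence to obtain \eqref{eq:second}.
\end{proof}

By Kato's inequality and the bound $|z_h|\le G|h|$, the function $|z_h|$, extended by zero, is subharmonic outside $\supp h$. Likewise, $\varphi^+$ and $\varphi^-$ are subharmonic in $\Omega\setminus\overline{\Oo}$.

\subsection{The finiteness theorem}

\begin{lemma}\label{lem:dim}
Let $\Omega\subset\R^d$ be a bounded domain, $B=B_r(x_0)\Subset\Omega$, and $A=\{r'<|x-x_0|<r\}$ with $0<r'<r$. Let $W>0$ a.e.\ with $W^{-\epsilon}\in L^1(A)$ for some $\epsilon>0$, and let $0\le W_1\in L^1(\Omega)$. Let $\mathcal Z$ be a linear space of functions $z$ that vanish outside $\Omega$ and for which $|z|$ is subharmonic in $\{|x-x_0|>r'\}$. If
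\[
0<\int_AWz^2\le\int_{\Omega\setminus B}W_1z^2\qquad\text{for all }z\in\mathcal Z\setminus\{0\},
\]
then $\mathcal Z$ is finite-dimensional.
\end{lemma}
\begin{proof}
Put $\kappa=2\epsilon/(1+\epsilon)$. We apply the maximum principle outside the middle sphere of $A$. We then use the mean value inequality, which holds with a constant for every positive exponent, and H\"older's inequality. This gives
\[
\norm z_{L^\infty(\Omega\setminus B)}\le C\norm z_{L^\kappa(A)}\le C_1\Big(\int_AWz^2\Big)^{1/2}.
\]
Let $z_1,\dots,z_k\in\mathcal Z$ be orthonormal in $L^2(A;W\,dx)$. Applying the estimate to $\sum\xi_jz_j$ for a countable dense set of unit vectors $\xi\in\R^k$, we get $\sum z_j^2\le C_1^2$ a.e.\ outside $B$. Therefore $k\le C_1^2\norm{W_1}_{L^1}$.
\end{proof}

\begin{theorem}\label{thm:finite}
Assume \ref{A1}. The negative part of every local minimizer of \eqref{eq:P} is a finite, possibly empty, sum of weighted Dirac measures.
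\end{theorem}
\begin{proof}
Let $\bar u$ be a local minimizer, and suppose that $\supp\bar u^-$ has an accumulation point $x_0$. Choose $r_*$ such that $\overline{B_{r_*}(x_0)}$ lies in $\Omega\setminus\overline{\Oo}$ and does not meet $Z\setminus\{x_0\}$. Since
\[
\int_0^{r_*}\big(\osc_{\partial B_r(x_0)}\varphi\big)^2\,\frac{dr}r\le C\int_\Omega|\nabla\varphi|^2<\infty,
\]
there is a disc $B=B_r(x_0)$ with $r<r_*$ and $\osc_{\partial B}\varphi<\nu/2$.

By \eqref{eq:first}, $\varphi=\nu$ at some point of $B\setminus Z$. The maximum principle for $\varphi^+$ gives $\max_{\partial B}\varphi\ge\nu$, so $\varphi>\nu/2$ on $\partial B$. The maximum principle for $\varphi^-$ then gives $\varphi\ge0$ in $B$. Choose $r'<r$ such that $\varphi\ge\nu/2$ on $A=\{r'<|x-x_0|<r\}$.

The space $\mathcal H_0=\{h\in\mathcal H:\supp h\subset B_{r'}(x_0)\}$ is infinite-dimensional. For $h\in\mathcal H_0$, inequality \eqref{eq:second} yields
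\begin{equation}\label{eq:key}
\frac\nu2\int_AVz_h^2\le\int_B\varphi Vz_h^2\le\int_{\Omega\setminus B}(1+|\varphi|V)z_h^2 .
\end{equation}
If $z_h=0$ in $A$, then $z_h=0$ outside $B$ by the maximum principle, and \eqref{eq:key} gives $\varphi z_h^2=0$ in $B$. Since $\varphi>0$ near $\supp h$, the function $z_h$ vanishes there, and so $h=0$.

Finally, $V^{-\epsilon}\le Ce^{\epsilon G\bar u^-}\in L^1(\Omega)$ for small $\epsilon$. Lemma~\ref{lem:dim} now shows that $\mathcal H_0$ is finite-dimensional, which is a contradiction.
\end{proof}

Only variations in $\mathcal H$ were needed, and they leave $\bar u^+$ unchanged. The theorem therefore remains true under the constraint $u\le0$, in which case the whole optimal control is discrete. The next example shows that both the sign and the nonlinearity matter.

\begin{example}
Take the sets in \ref{A4} and $f_0=0$, and let $\bar u$ be a positive multiple of arc length on $\gamma$. Put $y_d=\bar y+\lambda$ with $\lambda>0$. Then $\varphi$ is radial and negative, and we choose $\lambda$ so that $\varphi=-\nu$ on $\gamma$. By the maximum principle, $|\varphi|\le\nu$ on $\omega$. Hence \eqref{eq:expansion} gives $J(u)>J(\bar u)$ for all $u\ne\bar u$, and the unique minimizer has no atoms. For the equation $-\Delta y=u$, the same construction produces nonatomic minimizers of either sign.
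\end{example}

\subsection{Concave absorption in any dimension}

After the change of sign $y\mapsto-y$, the sinks in \eqref{eq:state} become sources for a concave absorption. Concavity is all that the argument uses, apart from integrability.

\begin{theorem}\label{thm:concave}
Let $\Omega,\omega,\Oo\subset\R^d$, $d\ge2$, be as in \ref{A1}, and let $0\le f_0\in L^\infty(\Omega)$ and $y_d\in L^\infty(\Oo)$. Let $g\in C^2([0,\infty))$ be nondecreasing, with $g(0)=0$ and
\[
c(1+t)^{-\ell}\le-g''(t)\le C\quad\text{for all }t\ge0\text{ and some }\ell>0;
\]
for example, $g(t)=t/(1+t)$. Replace $e^y-1$ by $g(y)$ in \eqref{eq:state}. Then every local minimizer of $J$ over $\{u\in\M(\omega):u\ge0\}$ is a finite sum of weighted Dirac measures.
\end{theorem}
\begin{proof}
Since $g$ is Lipschitz, every $u\ge0$ has a unique nonnegative state, and \eqref{eq:comp} holds. Let $\bar u$ be a local minimizer. The potential $V:=g'(\bar y)$ is bounded and $\bar y$ is bounded on $\Oo$, so $\varphi\in C(\overline\Omega)$.

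For $h=\phi\bar u$ with $\phi$ bounded, \eqref{eq:expansion} holds for $u=\bar u+th$, with $V(e^w-1-w)$ replaced by
\[
R_t:=g(\bar y+w_t)-g(\bar y)-Vw_t\le0 .
\]
Since $|R_t|\le C|t|\,G|h|$, dominated convergence gives $\norm{R_t}_{L^1}=o(t)$. As in Proposition~\ref{prop:NOC}, it follows that $\varphi=-\nu$ on $\supp\bar u$, that $w_t/t\to z_h$ in $L^1$, and that $\int_\Omega\varphi R_t\le\frac12\int_{\Oo}w_t^2$.

Suppose that $x_0$ is an accumulation point of $\supp\bar u$. Take $B=B_r(x_0)\Subset\Omega\setminus\overline{\Oo}$ with $\varphi\le-\nu/2$ in $B$, and let $\supp h\subset B_{r/2}(x_0)$. We divide the last inequality by $t^2$ and use Fatou's lemma in $B$. Outside $B$ we use $|R_t|\le Cw_t^2$ and the boundedness of $w_t/t$. With $W=-g''(\bar y)$, we obtain
\[
\int_BWz_h^2\le C\int_{\Omega\setminus B}z_h^2 .
\]
Moreover, $W^{-1/\ell}\le C(1+\bar y)\in L^1(\Omega)$. The proof now ends like that of Theorem~\ref{thm:finite}, with $r'=r/2$.
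\end{proof}

\section{The number of optimal sinks}\label{sec:count}

We return to \eqref{eq:P} and assume \ref{A2}. Let $\Phi=e^{\tau+i\theta}$ be a conformal map of $\mathbb C\setminus\omega$ onto the exterior of the unit disc with $\Phi(\infty)=\infty$. It extends to a smooth diffeomorphism up to $\gamma$. We set $\tau=0$ on $\omega$, so that $\tau\asymp\dist(\cdot,\omega)$ in $\Omega$. Fix $r_1>0$ with $\{\tau\le3r_1\}\subset\Omega\setminus\overline{\Oo}$. Integrals over $\Sigma_r:=\{\tau=r\}$, $r>0$, are taken with respect to $d\theta$.

\begin{lemma}\label{lem:support}
Every local minimizer $\bar u$ is supported on $\gamma$.
\end{lemma}
\begin{proof}
Suppose that $|\varphi|=\nu$ at an interior point of $\omega$ outside $Z$. By \eqref{eq:first} and the strong maximum principle, $\varphi$ is a nonzero constant near that point. This contradicts $\Delta\varphi=V\varphi$. Thus $\supp\bar u\subset\gamma\cup Z$.

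Suppose that $x_0\in Z\setminus\gamma$. Take a disc $B\Subset\operatorname{int}\omega$ centered at $x_0$ with $\overline B\cap Z=\{x_0\}$. For small $t>0$, let $v\in W^{1,1}_0(B)$, $v\ge0$, solve
\[
-\Delta v+V(1-e^{-v})=t\delta_{x_0}\quad\text{in }B.
\]
It exists because the absorption is bounded by $V\in L^1$ for $v\ge0$, and it is $C^1$ near $\partial B$. Let $\sigma\ge0$ be the measure on $\partial B$ whose density is the inner normal derivative of $v$. Then $\norm\sigma=t-\int_BV(1-e^{-v})<t$.

Extending $v$ by zero, we find $\bar y-v=S(\bar u-t\delta_{x_0}+\sigma)$. This control lies within $2t$ of $\bar u$, has smaller norm, and has the same state on $\Oo$. This contradicts local minimality.
\end{proof}

\subsection{A logarithmic upper bound}

In this subsection, $\bar u$ is a local minimizer such that, for some $M,a_0>0$ and $\beta<4\pi$,
\begin{equation}\label{eq:bounds}
\norm{\bar u}+\norm{y_d}_{L^2(\Oo)}\le M,\qquad \bar u^+(B_{a_0}(x))\le\beta\quad\text{for all }x.
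\end{equation}
Constants may depend on $\Omega,\omega,\Oo,f_0,M,a_0,\beta$, but not on $\nu$ or $\bar u$.

We have $Z=\emptyset$, and \eqref{eq:BM} gives $\norm V_{L^s}\le C$ for some $s>1$. Consequently,
\[
\norm\varphi_{L^\infty}\le C,\qquad V\asymp E:=\exp U^{\bar u}\quad\text{in }\Omega .
\]
We may assume that $K:=\supp\bar u^-$ is nonempty. By Theorem~\ref{thm:finite}, the space $\mathcal Z:=\{z_h:h\in\mathcal H\}$ has dimension $n(\bar u)$. We put
\[
d_K:=\dist(\cdot,K),\qquad Q_\delta(z):=\int_{\Omega\cap\{d_K>\delta\}}Ez^2 .
\]

We first show that $\varphi$ varies on the scale $1/\Lambda$ near $\omega$.

\begin{lemma}\label{lem:adjoint}
There are $\kappa,c_1>0$ such that $|\varphi|\le C\nu e^{\kappa\Lambda\tau}$ in $\Omega$ and $\varphi\ge c\nu$ on $\{d_K\le c_1/\Lambda\}$.
\end{lemma}
\begin{proof}
Choose $a>0$ such that every $\xi\in\gamma$ lies on the boundary of a disc $B_a(x_*)\subset\omega$ with $B_{3a}(x_*)\Subset\Omega\setminus\overline{\Oo}$. By Lemma~\ref{lem:sim}(ii) and \eqref{eq:first},
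\[
|F_\varphi|\le C\nu\Lambda\ \text{ on }B_{a-a/(2\Lambda)}(x_*),\qquad
|F_\varphi|\le C\le C\nu\Lambda e^\Lambda\ \text{ on }B_{2a}(x_*).
\]
Lemma~\ref{lem:sim}(i) and Hadamard's three-circle theorem give $|F_\varphi(x)|\le C\nu\Lambda e^{C\Lambda|x-\xi|}$ for $|x-\xi|<a$. Integrating along a segment, we get
\[
\Big|\frac\varphi\psi(x)-\frac\varphi\psi(\xi)\Big|\le C\nu\Lambda|x-\xi|\,e^{C\Lambda|x-\xi|}\qquad\text{for }|x-\xi|<a.
\]
Since $|\varphi|\le\nu$ on $\omega$ and $\varphi/\psi\ge\nu$ on $K$, this proves the lower bound, and also the upper bound where $\dist(\cdot,\omega)<a$. Elsewhere $\tau\ge c$ and $|\varphi|\le C\le C\nu e^\Lambda$.
\end{proof}

We now fix $\delta:=c_1/\Lambda$ and $r_0:=C_0\delta$, where $C_0$ is so large that $d_K>\delta$ on $\{\tau>r_0/2\}$. Decreasing $c_1$, we may assume that $\delta<1$ and $r_0\le r_1/4$. The next lemma shows that $O(\Lambda)$ linear conditions make $z$ decay faster than $\varphi$ grows.

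\begin{lemma}\label{lem:decay}
There is a subspace of $\mathcal Z$ of codimension at most $C\Lambda$ on which
\[
\int_{\Omega\cap\{d_K>\delta\}}|\varphi|Vz^2+\int_{\Oo}z^2\le C\nu\,Q_\delta(z).
\]
\end{lemma}
\begin{proof}
Choose $k$ distinct points on $\Sigma_{r_1}$, where $k$ is fixed below. We require that $F_z$ vanish at all of them and that $z$ vanish at one of them. These are $2k+1$ real linear conditions. Put $X=Q_\delta(z)^{1/2}$.

\emph{Step 1: the far field.}
We have $E\asymp1$ on $\Omega\cap\{\tau>r_1/4\}$. By Lemma~\ref{lem:sim}(ii), $|F_z|\le CX$ on the ring $\{r_1/2<\tau<2r_1\}$. The Green function of this ring, normalized to have the singularity $\log(1/|x-\xi|)$, is at least some $c_2>0$ on $\Sigma_{r_1}\times\Sigma_{r_1}$. Let $f$ be as in Lemma~\ref{lem:sim}(i). The sum of $\log|f|$ and the Green functions with poles at the $k$ points is subharmonic. Hence
\[
|F_z|\le CXe^{-\lambda r_1}\ \text{ on }\Sigma_{r_1},\qquad\text{where }\lambda:=c_2k/r_1 .
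\]
Integrating $\nabla(z/\psi)$ along $\Sigma_{r_1}$ and using the maximum principle, we obtain
\begin{equation}\label{eq:far}
|z|\le CXe^{-\lambda r_1}\quad\text{on }\{\tau\ge r_1\}.
\end{equation}

\emph{Step 2: the choice of $k$.}
By Lemma~\ref{lem:support}, $\log E$ is harmonic outside $\omega$, and $|\nabla\log E|\le C/\tau$ there. In the coordinates $(\tau,\theta)$, there is thus a constant $b$ such that
\begin{equation}\label{eq:weight}
E(r,\theta)^{1/2}\le e^{b(r'-r)/r_0}E(r',\theta)^{1/2}\qquad\text{for }r_0\le r\le r'\le r_1 .
\end{equation}
We choose $k\le C\Lambda$ such that $\lambda\ge\max\{(b+1)/r_0,\ \kappa\Lambda,\ \Lambda/r_1\}$.

\emph{Step 3: the intermediate region.}
Let $I(r)=\norm{E^{1/2}F_z}_{L^2(\Sigma_r)}$. On discs of radius $cr_0$ centered on $\Sigma_{r_0}$, the weight $E$ is comparable to a constant. Applying Lemma~\ref{lem:sim}(ii) on these discs and integrating over $\Sigma_{r_0}$ gives $I(r_0)\le Cr_0^{-3/2}X$. By Step 1, $I(r_1)\le CXe^{-\lambda r_1}$. Since $\log E+2\log|f|$ is subharmonic, \eqref{eq:hardy} yields
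\[
I(r)\le Cr_0^{-3/2}Xe^{-\lambda(r-r_0)}\qquad\text{for }r_0\le r\le r_1 .
\]
We integrate $\nabla(z/\psi)$ along the lines of constant $\theta$. By \eqref{eq:far}, \eqref{eq:weight}, and Minkowski's inequality,
\begin{align*}
\norm{E^{1/2}z}_{L^2(\Sigma_r)}
&\le CXe^{b(r_1-r)/r_0-\lambda r_1}+C\int_r^{r_1}e^{b(r'-r)/r_0}I(r')\,dr'\\
&\le Cr_0^{-1/2}Xe^{-\lambda(r-r_0)} .
\end{align*}
Since $\Lambda r_0\le C$ and $\lambda r_0\ge1$, Lemma~\ref{lem:adjoint} gives
\[
\int_{\{r_0<\tau<r_1\}}|\varphi|Vz^2\le\frac{C\nu X^2}{r_0}\int_{r_0}^\infty e^{\kappa\Lambda r-2\lambda(r-r_0)}\,dr\le C\nu X^2 .
\]

On $\{\tau\le r_0\}\cap\{d_K>\delta\}$ we have $|\varphi|\le C\nu$, which gives the same bound. Finally, $\Oo\subset\{\tau\ge r_1\}$, and \eqref{eq:far} gives
\[
\int_{\Omega\cap\{\tau\ge r_1\}}(1+|\varphi|V)z^2\le CX^2e^{-\Lambda}\le C\nu X^2.\qedhere
\]
\end{proof}

A further $O(\Lambda)$ conditions concentrate $z$ near the sinks.

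\begin{lemma}\label{lem:trace}
For every $\eta>0$, there is a subspace of $\mathcal Z$ of codimension at most $C/(\eta\delta)$ on which $Q_\delta\le\eta\,Q_{\delta/2}$.
\end{lemma}
\begin{proof}
Fix $c_3\in(0,1/16]$ with $4c_3\diam\Omega\le a_0$. For $j\ge0$, cover $\Omega\cap\{2^j\delta<d_K\le2^{j+1}\delta\}$ by discs of radius $c_32^j\delta$ centered in that set. Since $K\subset\gamma$, at most $C/(2^j\delta)$ discs are needed. The total number of discs is thus at most $C/\delta$.

Let $B$ be one of them, with radius $r$. Then $4B\subset\{d_K>\delta/2\}$ and $\bar u^+(4B)\le\beta$. For some number $c_B$ and all $x\in2B$,
\[
U^{\bar u}(x)=c_B+O(1)+\frac1{2\pi}\int_{4B}\log\frac{6r}{|x-\xi|}\,d\bar u^+(\xi).
\]
The last term is nonnegative. By Jensen's inequality and $\beta<4\pi$, its exponential has bounded mean over $2B$. Hence
\[
E\ge ce^{c_B}\ \text{ on }2B,\qquad \int_BE\le Cr^2e^{c_B}.
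\]
Since $|z|$ is subharmonic in $2B$, we obtain $\sup_Bz^2\le Cr^{-2}e^{-c_B}Q_{\delta/2}(z)$.

Let $\mathcal N$ be the null space of $Q_{\delta/2}$, on which $Q_\delta$ also vanishes. Choose a basis $(z_j)$ of a complement of $\mathcal N$ that is orthonormal for $Q_{\delta/2}$ and orthogonal for $Q_\delta$. As in Lemma~\ref{lem:dim}, $\sum z_j^2\le Cr^{-2}e^{-c_B}$ on $B$, so $\int_BE\sum z_j^2\le C$. Summing over the discs gives $\sum_jQ_\delta(z_j)\le C/\delta$. The required subspace is spanned by $\mathcal N$ and those $z_j$ with $Q_\delta(z_j)\le\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \ref{A2}. Every local minimizer of \eqref{eq:P} that satisfies \eqref{eq:bounds} has
\[
n(\bar u)\le C\log(e+1/\nu),
\]
where $C$ depends only on $\Omega,\omega,\Oo,f_0,M,a_0$, and $\beta$.
\end{theorem}
\begin{proof}
On the subspace of Lemma~\ref{lem:decay}, inequality \eqref{eq:second} and Lemma~\ref{lem:adjoint} give
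\[
c\nu\int_{\{d_K\le\delta\}}Ez^2\le C\nu\,Q_\delta(z).
\]
Hence $\int_\Omega Ez^2\le C_2Q_\delta(z)$ on this subspace. Apply Lemma~\ref{lem:trace} with $\eta=1/(2C_2)$. Any $z$ in both subspaces satisfies $\int_\Omega Ez^2\le\frac12\int_\Omega Ez^2<\infty$, so $z=0$. Therefore $\dim\mathcal Z\le C\Lambda+C/\delta\le C\Lambda$.
\end{proof}

\subsection{A matching lower bound}

We now also assume \ref{A3} and let $\nu\to0$. We call a family $(u_\nu)$ in $\D\cap\M(\gamma)$ \emph{consistent} if
\[
u_\nu^\pm\wto\rho^\pm\qquad\text{and}\qquad\norm{S(u_\nu)-y_d}_{L^2(\Oo)}^2=O(\nu).
\]

\begin{lemma}\label{lem:consistent}
Every family $(u_\nu)$ of global minimizers is consistent, and $\norm{u_\nu}\le\norm\rho$.
\end{lemma}
\begin{proof}
Both bounds follow from $J(u_\nu)\le J(\rho)=\nu\norm\rho$. Apply Lemma~\ref{lem:compact} along any sequence $\nu\to0$. By Lemma~\ref{lem:support}, the limit $u$ is supported on $\gamma$.

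The function $w=S(u)-S(\rho)$ vanishes in $\Oo$. Outside $\gamma$ it solves $\Delta w=\tilde Vw$, where $\tilde V\ge0$ is locally bounded and $\tilde Vw\in L^1(\Omega)$. By unique continuation, $w=0$ in the connected set $\Omega\setminus\omega$. Thus $w\in W^{1,1}_0(\operatorname{int}\omega)$, and \eqref{eq:L1} gives $w=0$ in $\omega$. Hence $u=\rho$, which implies $\rho^\pm\le u_\pm$. Since $\norm{u_+}+\norm{u_-}\le\norm\rho$, we conclude that $u_\pm=\rho^\pm$.
\end{proof}

For a consistent family, we write
\[
\sigma:=u_\nu-\rho,\qquad w:=S(u_\nu)-S(\rho),\qquad V_\nu:=\int_0^1e^{S(\rho)+tw}\,dt,
\]
so that
\begin{equation}\label{eq:w}
-\Delta w+V_\nu w=\sigma .
\end{equation}
Since $\rho$ has no atoms,
\begin{equation}\label{eq:noatoms}
\lim_{r\to0}\ \limsup_{\nu\to0}\ \sup_x\,(|u_\nu|+|\rho|)(B_r(x))=0 .
\end{equation}
By \eqref{eq:BM}, $e^{S(u_\nu)}$ is eventually bounded in each $L^s$, $s<\infty$, and we may pass to the limit in \eqref{eq:state}. Thus $w\to0$ and $V_\nu\to V_0:=e^{S(\rho)}$ in each $L^s(\Omega)$, $s<\infty$. We form $F_w$ by Lemma~\ref{lem:sim} with the potential $V_\nu$ and $s=3$.

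\begin{theorem}\label{thm:order}
Assume \ref{A1}--\ref{A3}. There are $c,C,\nu_0>0$ such that, for $0<\nu<\nu_0$, every global minimizer $u_\nu$ of \eqref{eq:P} satisfies
\[
c\log(1/\nu)\le n(u_\nu)\le C\log(1/\nu).
\]
\end{theorem}
\begin{proof}
It suffices to treat an arbitrary family of global minimizers. The upper bound follows from Theorem~\ref{thm:upper}, Lemma~\ref{lem:consistent}, and \eqref{eq:noatoms}.

For the lower bound, we regard measures on $\gamma$ as measures in $\theta$ and put
\[
H(x):=\int\frac{\Phi(x)+e^{i\theta'}}{\Phi(x)-e^{i\theta'}}\,d\sigma(\theta').
\]
On $\Sigma_r$ we have $\operatorname{Re}H=P_r*\sigma$. The function $H$ is a difference of two holomorphic functions with nonnegative real parts, so Smirnov's inequality gives $\int_{\Sigma_r}|H|^{2/3}\le C\norm\sigma^{2/3}\le C$.

\emph{Step 1: comparison of $H$ and $F_w$.}
The kernel $G(x,\xi)+\frac1{2\pi}\log|\Phi(x)-\Phi(\xi)|$ and its $x$-gradient are continuous for $\xi\in\gamma$ and $x$ in the closure of $\{0<\tau\le r_1\}$. Moreover, $\sigma\wto0$ and $G(V_\nu w)\to0$ in $C^1(\overline\Omega)$. Hence, in the $C^1$ norm on this collar,
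\[
w(x)=-\frac1{2\pi}\int\log|\Phi(x)-e^{i\theta'}|\,d\sigma(\theta')+o(1).
\]
The functions $\theta\mapsto\log|e^{r+i\theta}-1|$, $0\le r\le r_1$, form a compact subset of $L^1(0,2\pi)$. Therefore $\norm w_{L^1(\Sigma_r)}\to0$ uniformly in $r$. Since $F_w=\partial w-w\,\partial\psi/\psi$ and $\nabla\psi$ is bounded, differentiation gives
\begin{equation}\label{eq:FH}
\sup_{0<r\le r_1}\ \Big\|H+8\pi\frac\Phi{\Phi'}F_w\Big\|_{L^1(\Sigma_r)}\to0 .
\end{equation}
In particular, $\int_{\Sigma_r}|F_w|^{2/3}\le C$ for $0<r\le r_1$.

\emph{Step 2: propagation of smallness.}
By Lemma~\ref{lem:sim}(ii), $F_w$ is locally uniformly bounded in $\Omega\setminus\omega$, and $|F_w|\le C\sqrt\nu$ on a fixed disc in $\Oo$. Lemma~\ref{lem:sim}(i) and the two-constants theorem give $|F_w|\le Ce^{-c\Lambda}$ on $\Sigma_{r_1}$. By \eqref{eq:hardy} and \eqref{eq:FH},
\[
\int_{\Sigma_r}|H|^{2/3}\le C\int_{\Sigma_r}|F_w|^{2/3}+o(1)\le Ce^{-c\Lambda r}+o(1),
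\]
uniformly for $0<r\le r_1$.

\emph{Step 3: counting.}
Let $u_1,\dots,u_n$ be the masses of the atoms of $u_\nu^-$. Since $\int_0^{2\pi}P_r^{2/3}\le Cr^{1/3}$,
\[
\int_0^{2\pi}(P_r*u_\nu^-)^{2/3}\le Cr^{1/3}\sum_ju_j^{2/3}\le C(nr)^{1/3}.
\]
On $\Sigma_r$ we have $(P_r*\rho)^-\le P_r*u_\nu^-+|H|$. As $r\to0$, the left-hand side converges in $L^1$ to a nonzero function, by \ref{A3}. Thus there is $c_4>0$ such that, for small $r$,
\[
c_4\le C(nr)^{1/3}+Ce^{-c\Lambda r}+o(1).
\]
Taking $r=T/\Lambda$ with a large fixed $T$ gives $n\ge c\Lambda$.
\end{proof}

\section{Asymptotic crystallization in the rotationally symmetric case}\label{sec:crystal}

We assume \ref{A4}, so that $\tau=\log|x|$ outside $\omega$. The function $V_0=e^{S(\rho)}$ is radial and continuous, and we denote its value on $\gamma$ by $v_0$. We put
\[
N:=\frac{\log(1/\nu)}{2\log R},\qquad
\hat u(k):=\int e^{-ik\theta}\,du,\qquad
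\mathcal E(u):=\sum_{k\ge1}\frac{|\hat u(k)|^2}{k^3}.
\]
Thus $R^{-N}=\sqrt\nu$, and $\hat\sigma(k)=\hat u_\nu(k)$ for $k\ne0$.

Let $\varphi_0\in H^1_0(\Omega)$ solve $-\Delta\varphi_0+V_0\varphi_0=\lambda_01_{\Oo}$. It is radial, and we choose $\lambda_0>0$ so that $\varphi_0=1$ on $\gamma$. We apply \eqref{eq:identity} with $\bar u=\rho$ and note that $\sigma(\gamma)=m+2\norm{u_\nu^+}-\norm{u_\nu}$. For a consistent family, this gives
\begin{equation}\label{eq:Jradial}
\frac{J(u_\nu)}\nu=m+2\norm{u_\nu^+}+\frac{\norm w^2_{L^2(\Oo)}}{2\nu}-\mathcal G+O(\sqrt\nu),
\qquad \mathcal G:=\int_\Omega\varphi_0V_0(e^w-1-w).
\end{equation}
The term $\mathcal G$ is the control mass that is saved through the nonlinearity.

\begin{lemma}\label{lem:gain}
For a consistent family, put $Y:=\norm w_{L^2(\Omega)}+N^{-2}$. Then
\begin{equation}\label{eq:gain}
\norm w_{L^2(\Omega)}^2=\frac{\mathcal E(u_\nu)}{4\pi}+o(Y^2),\qquad
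\mathcal G=\frac{v_0\,\mathcal E(u_\nu)}{8\pi}+o(Y^2).
\end{equation}
Moreover, for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:gap}
\sum_{1\le k\le(1-\epsilon)N}\frac{|\hat u_\nu(k)|^2}{k^3}=o(Y^2).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: decay outside $\omega$.}
Let $r_-=1/N$, $r_+=\log R+1/N$, and $\lambda=(1-\epsilon/2)N$. By Lemma~\ref{lem:sim}(ii) and the mean value inequality for $|w|$,
\[
\norm{F_w}_{L^2(\Sigma_{r_-})}\le CN^{3/2}Y,\qquad
\norm{F_w}_{L^2(\Sigma_{r_+})}+N\norm w_{L^2(\Sigma_{r_+})}\le CN^{3/2}R^{-N}.
\]
Since $Y\ge N^{-2}$, we have $R^{-N}\le Ye^{-\lambda r_+}$ for small $\nu$. Hence \eqref{eq:hardy} gives $\norm{F_w}_{L^2(\Sigma_r)}\le CN^{3/2}Ye^{-\lambda r}$ between the two radii. Radial integration yields
\begin{equation}\label{eq:wdecay}
\norm w_{L^2(\Sigma_r)}\le CN^{1/2}Ye^{-\lambda r}\qquad\text{for }r_-\le r\le r_+ .
\end{equation}
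In particular, $\norm{|x|^kw}_{L^2(B_R(0))}\le C_\epsilon Y$ for $0\le k\le(1-\epsilon)N$.

We test \eqref{eq:w} with $\chi|x|^ke^{-ik\theta}$, where $\chi\in C_c^\infty(B_R(0))$ equals $1$ for $|x|\le\sqrt R$. By \eqref{eq:wdecay}, the terms with derivatives of $\chi$ are $O(N^{3/2}Ye^{-c\epsilon N})$. Since $V_\nu$ is bounded in $L^2$, we obtain
\begin{equation}\label{eq:low}
|\hat\sigma(k)|\le C_\epsilon Y\qquad\text{for }|k|\le(1-\epsilon)N .
\end{equation}

\emph{Step 2: fixed frequencies.}
Along a subsequence, $w/Y\rightharpoonup\tilde w$ in $L^2(\Omega)$, and $\hat\sigma(k)/Y\to b_k$ for every $k$. By \eqref{eq:wdecay} and consistency, $\tilde w=0$ outside $\omega$. The $k$th angular Fourier component $\tilde w_k$ of $\tilde w$ solves
\[
-\Delta\tilde w_k+V_0\tilde w_k=\frac{b_k}{2\pi}e^{ik\theta}\,d\theta|_\gamma ,
\]
so it is continuous. It therefore vanishes on $\gamma$, and also in $\omega$ by the maximum principle. Thus $\tilde w=0$ and $b_k=0$.

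It follows that $\hat\sigma(k)=o(Y)$ for each fixed $k$. Together with \eqref{eq:low} and dominated convergence, this proves \eqref{eq:gap}. It also follows that $V_\nu w/Y\rightharpoonup0$ in $L^{3/2}$. Since $G:L^{3/2}(\Omega)\to C(\overline\Omega)$ is compact, we have $w=G\sigma+o(Y)$ uniformly.

\emph{Step 3: the quadratic term.}
We have $G\sigma=\sum_k\hat\sigma(k)g_k(|x|)e^{ik\theta}$, where $g_0$ is bounded and
\[
g_k(r)=\frac{\min(r,1/r)^{|k|}-(r/R_0^2)^{|k|}}{4\pi|k|}\qquad(k\ne0).
\]
For radial $\phi\in C(\overline\Omega)$, one has $\int_\Omega\phi g_k^2=(\phi|_\gamma+o(1))/(8\pi|k|^3)$ as $|k|\to\infty$. The case $\phi=1$ shows that $\mathcal E(u_\nu)\le CY^2$. Since each fixed mode is $o(Y)$, it follows that
\[
\int_\Omega\phi w^2=\frac{\phi|_\gamma}{4\pi}\,\mathcal E(u_\nu)+o(Y^2).
\]
We use this for $\phi=1$ and for $\phi=\varphi_0V_0$. To obtain \eqref{eq:gain}, it remains to prove that $\int_\Omega|w|^3e^{|w|}=o(Y^2)$.

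\emph{Step 4: the remainder.}
Extend $w$ by zero and let $\eta$ be its BMO seminorm. We claim that $\eta\to0$. Away from $\gamma$ we have $w\to0$ uniformly, and in $\Omega$ we have $w-U^\sigma\to0$ uniformly. Fix a small $r_*>0$. On a disc $B_r(x)$ with $r\le r_*$, the mean oscillation of $U^\sigma$ is at most
\[
C|\sigma|(B_{\sqrt{r_*}}(x))+C\sqrt{r_*}\,\norm\sigma .
\]
On larger discs, the mean oscillation of $w$ is at most $Cr_*^{-2}\norm w_{L^1}\to0$. The claim now follows from \eqref{eq:noatoms}.

We may assume $\eta>0$. Take the Calder\'on--Zygmund squares of $w^2$ at height $\eta^2$. Their total area is at most $Y^2/\eta^2$, the mean of $|w|$ on each is at most $2\eta$, and $|w|\le\eta$ a.e.\ outside them. For small $\eta$, the John--Nirenberg inequality bounds the mean of $|w|^3e^{|w|}$ on each square by $C\eta^3$. Thus $\int_\Omega|w|^3e^{|w|}\le C\eta Y^2$.
\end{proof}

Regular polygons serve as competitors.

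\begin{lemma}\label{lem:polygon}
There are numbers $m_n\to m$ such that, for large $n$, the control $u=-\frac{m_n}n\sum_{j=1}^n\delta_{e^{2\pi ij/n}}$ satisfies $\norm{S(u)-y_d}_{L^\infty(\Oo)}\le CR^{-n}$.
\end{lemma}
\begin{proof}
Let $y^t\le0$ be the state of the polygon with total mass $t>0$. As $n\to\infty$, $y^t\to S(t\rho/m)$ locally uniformly outside $\gamma$. At the point $x=R$, the value of $y^t$ is continuous in $t$, and the value of the limit is strictly decreasing in $t$ by the strong maximum principle. Hence there are $m_n\to m$ such that $y:=y^{m_n}$ agrees with $S(\rho)$ at that point.

For $|x|>1$, the angular derivative $y_\theta$ solves $\Delta y_\theta=e^yy_\theta$. It vanishes on $\Gamma$ and, by reflection symmetry, on the rays $\theta=j\pi/n$. For $\tau\ge1/(2n)$ we have $|\nabla y|\le Cn$. Interior estimates give $|\nabla y_\theta|\le Cn^2$ on $\Sigma_{1/n}$, and so $|y_\theta|\le Cn|\sin n\theta|$ there. Comparison in each sector yields
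\[
|y_\theta|\le Cn|x|^{-n}|\sin n\theta|\qquad\text{for }\tau\ge1/n.
\]
By periodicity, $|y-S(\rho)|\le CR^{-n}$ on $\{|x|=R\}$. The maximum principle extends this bound to $\Oo$.
\end{proof}

\begin{theorem}\label{thm:crystal}
Assume \ref{A4}, and let $u_\nu$ be global minimizers of \eqref{eq:P}. As $\nu\to0$,
\begin{equation}\label{eq:value}
J(u_\nu)=\nu m-\Big(\frac{\zeta(3)\,v_0m^2}{8\pi}+o(1)\Big)\frac\nu{N^3},\qquad\norm{u_\nu^+}=o(N^{-3}).
\end{equation}
Write $u_\nu^-=\sum_ju_j\delta_{e^{i\theta_j}}$, and take differences of angles in $(-\pi,\pi]$. Then, for every $\chi\in C_c(\R)$,
\begin{equation}\label{eq:pair}
\frac N{m^2}\sum_{j,l}u_ju_l\,\chi\Big(\frac{N(\theta_j-\theta_l)}{2\pi}\Big)\longrightarrow\sum_{k\in\Z}\chi(k).
\end{equation}
In particular, $\liminf_{\nu\to0}n(u_\nu)/N\ge1$.
\end{theorem}

The limit in \eqref{eq:pair} is the pair correlation of equal masses at spacing $2\pi/N=4\pi\log R/\log(1/\nu)$.

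\begin{proof}
Put $c_*=\zeta(3)v_0m^2/(8\pi)$.

\emph{Step 1: an upper bound for the optimal value.}
For $\epsilon>0$, the polygons of Lemma~\ref{lem:polygon} with $n=\lceil(1+\epsilon)N\rceil$ form a consistent family. They satisfy $\norm w^2_{L^2(\Oo)}=O(\nu^{1+\epsilon})$ and $\mathcal E=\zeta(3)m_n^2/n^3$. By \eqref{eq:gain}, $Y^2=O(N^{-3})$ for this family. We use \eqref{eq:Jradial} and \eqref{eq:gain}, and then let $\epsilon\to0$, to obtain
\begin{equation}\label{eq:ub}
J(u_\nu)/\nu\le m-(c_*-o(1))N^{-3}.
\end{equation}

\emph{Step 2: a lower bound for the optimal value.}
We now consider the minimizers and put $\mu=u_\nu^-$, so that $\norm\mu\le m$ and $\norm\mu\to m$. By \eqref{eq:Jradial}, \eqref{eq:gain}, and \eqref{eq:ub}, we have $\norm{u_\nu^+}\le CY^2=o(Y)$. Hence \eqref{eq:gain} and \eqref{eq:gap} also hold with $\mu$ in place of $u_\nu$.

Lemma~\ref{lem:majorant} with $n=\lfloor N/2\rfloor$ gives $\mathcal E(\mu)\le CN^{-3}+o(Y^2)$, so $Y^2=O(N^{-3})$. By \eqref{eq:gap} and a diagonal argument, there are integers $n$ with $n/N\to1$ and
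\begin{equation}\label{eq:gap2}
\sum_{1\le k<n}|\hat\mu(k)|^2k^{-3}=o(N^{-3}).
\end{equation}
With this choice, Lemma~\ref{lem:majorant}, \eqref{eq:Jradial}, and \eqref{eq:gain} give
\[
\frac{J(u_\nu)}\nu\ge m-\frac{c_*+o(1)}{N^3}+2\norm{u_\nu^+}+\frac{v_0}{8\pi}\iint\mathcal R_n(\theta-\theta')\,d\mu\,d\mu .
\]
Comparison with \eqref{eq:ub} proves \eqref{eq:value}, and it also shows that
\begin{equation}\label{eq:defect}
\iint\mathcal R_n(\theta-\theta')\,d\mu\,d\mu=o(n^{-3}).
\end{equation}

\emph{Step 3: the pair correlation.}
Define a nonnegative measure $\Pi_\nu$ on $\R$ by
\[
\int\chi\,d\Pi_\nu:=\frac n{m^2}\sum_{l\in\Z}\iint\chi\Big(\frac{n(\theta-\theta')}{2\pi}+nl\Big)\,d\mu\,d\mu .
\]
Let $\chi$ be a Schwartz function whose transform $\hat\chi(\xi)=\int\chi(t)e^{-2\pi it\xi}\,dt$ is supported in $(-1,1)$. By Poisson summation and \eqref{eq:gap2},
\begin{equation}\label{eq:band}
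\int\chi\,d\Pi_\nu=m^{-2}\sum_{|k|<n}\hat\chi(k/n)\,|\hat\mu(k)|^2\longrightarrow\hat\chi(0),
\end{equation}
uniformly over all translates of $\chi$. Taking $\chi\ge0$ shows that the measures $\Pi_\nu$ are uniformly bounded on intervals of unit length.

Let $\Pi$ be a vague limit point. By \eqref{eq:defect} and \eqref{eq:Rlower}, we have $\int_{-L}^L(1-\cos2\pi t)\,d\Pi_\nu\to0$ for every $L$. Hence $\Pi=\sum_{k\in\Z}p_k\delta_k$. Choose $\chi$ as above with $\sum_l\hat\chi(\cdot+l)=1$. Then $\hat\chi(0)=\chi(0)=1$, and $\chi$ vanishes at all other integers. Applying \eqref{eq:band} to $\chi(\cdot-k)$ gives $p_k=1$. Since $n/N\to1$, this proves \eqref{eq:pair}.

Finally, take $\chi\ge0$ in \eqref{eq:pair} with $\chi(0)=1$ and support in $(-1,1)$. Then $N\sum u_j^2\le m^2+o(1)$, whereas $\sum u_j^2\ge\norm\mu^2/n(u_\nu)$. The last assertion follows.
\end{proof}

\section{Conclusions}

When control and observation are separated, the exponential nonlinearity forces the sinks of every local minimizer to be finitely many points. Discrete sinks are then a consequence of optimality and need not be built into the model. For smooth Jordan regions and targets as in \ref{A3}, global minimizers have a number of sinks of exact order $\log(1/\nu)$. Under \ref{A4}, the sinks become equally spaced in the sense of \eqref{eq:pair}.

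Pair correlation does not detect very light atoms or very tight clusters. We have therefore not proved that $n(u_\nu)/N\to1$ under \ref{A4}, nor that the minimizers are exactly regular polygons. These questions remain open, as does the count of the atoms in the setting of Theorem~\ref{thm:concave}.

\appendix
\section{A trigonometric majorant}

\begin{lemma}\label{lem:majorant}
For an integer $n\ge1$, let
\[
\mathcal R_n(\theta):=\frac14\int_0^\infty t^2P_t(\theta)\,\frac{1-\cos n\theta}{\cosh nt-1}\,dt\ \ge0 .
\]
For every $L>0$ there is $c_L>0$, independent of $n$, such that
\begin{equation}\label{eq:Rlower}
\mathcal R_n(\theta)\ge c_Ln^{-2}(1-\cos n\theta)\qquad\text{for }|n\theta|\le L .
\end{equation}
Moreover, every finite nonnegative measure $\mu$ on the circle satisfies
\[
\mathcal E(\mu)+\iint\mathcal R_n(\theta-\theta')\,d\mu\,d\mu\le\frac{\zeta(3)\norm\mu^2}{n^3}+4\sum_{1\le k<n}\frac{|\hat\mu(k)|^2}{k^3}.
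\]
\end{lemma}
\begin{proof}
For \eqref{eq:Rlower}, restrict the integral to $1/n\le t\le2/n$, where $P_t(\theta)\ge c_Ln$. Next, let
\[
\mathcal K(\theta):=\sum_{k\ge1}\frac{\cos k\theta}{k^3}=\frac14\int_0^\infty t^2(P_t(\theta)-1)\,dt,
\]
so that $\mathcal E(\mu)=\iint\mathcal K(\theta-\theta')\,d\mu\,d\mu$. We have
\[
P_t(\theta)\Big(1+\frac{1-\cos n\theta}{\cosh nt-1}\Big)=\frac{\sinh t}{\cosh nt-1}\cdot\frac{\cosh nt-\cos n\theta}{\cosh t-\cos\theta}.
\]
The last factor is a difference quotient of the $n$th Chebyshev polynomial, so it is a polynomial of degree $n-1$ in $\cos\theta$. The mean of $\mathcal R_n$ over the circle is
\[
\frac14\int_0^\infty t^2\,\frac{1-e^{-nt}}{\cosh nt-1}\,dt=\frac12\int_0^\infty\frac{t^2\,dt}{e^{nt}-1}=\frac{\zeta(3)}{n^3}.
\]
Hence $\mathcal K+\mathcal R_n=\sum_{|k|<n}a_ke^{ik\theta}$ with $a_0=\zeta(3)/n^3$. Since $\mathcal R_n\ge0$, the other coefficients satisfy
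\[
|a_k|\le\frac1{2|k|^3}+\frac{\zeta(3)}{n^3}\le\frac2{|k|^3}.
\]
Integrating $(\mathcal K+\mathcal R_n)(\theta-\theta')$ against $\mu\otimes\mu$ completes the proof.
\end{proof}

\end{document}
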